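# The First-Order Sample Size of Consensus over Random Convex Programs with Subexponentially Many Agents

Claude

*Autonomous unpublished manuscript*

Abstract— **We study $n$ convex programs in $d$ variables that have their own costs, share $N$ independently drawn constraints, and are almost surely feasible and nondegenerate. We ask how many samples keep the violation probability of every convex combination of their solutions below $\epsilon$. At fixed confidence, as $d\to\infty$ with $\ln n=o(d)$, the bound of Calafiore and Lyons requires about $nd/\epsilon$ samples, and that of Grammatico et al. about $d\min\{n,d+1\}/\epsilon$. We prove that $(1+o(1))\,d\min\{n,d/2\}/\epsilon$ samples suffice in this regime. If also $\epsilon\to0$, this many are necessary in the worst case, even for the plain average of the solutions. The uniform guarantee can fail for exponentially many agents. We also give a finite-sample bound, and we show that the Calafiore–Lyons bound is exactly sharp when $d\ge4$, $n\le d/3$ and $\epsilon<1/(nd)$. The upper bounds apply simultaneously to all iterates of an averaging consensus protocol.**

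## I. Introduction

A decision computed from finitely many observations of an uncertain environment has to remain admissible in situations that were not observed. *Random convex programs* (RCPs) address this need by optimizing under $N$ sampled constraints. Their analysis began in [1]. It was shown in [2], [3] that the probability that the solution violates a new constraint has a binomial tail bound. Consequently, about $d/\epsilon$ samples suffice for $d$ variables and violation level $\epsilon$.

When $n$ agents solve RCPs with common samples and different costs, and then run a consensus protocol, their decisions are convex combinations of the $n$ solutions. Calafiore and Lyons [4] bounded the violation probability of such combinations by stacking the programs into one program with $nd$ variables. Grammatico, Zhang, Margellos, Goulart and Lygeros [5] used the fact that each point of the convex hull depends on at most $d+1$ solutions. For large $d$ and $\ln n=o(d)$, their bounds require about $d\min\{n,d+1\}/\epsilon$ samples. To our knowledge these are the best published a priori bounds for general convex constraints.

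Our first contribution is to replace $d+1$ by $d/2$ in this regime. For $n\ge d$ this asymptotically halves the required number of samples. The gain comes from counting the simplices needed to cover the convex hull of a finite set, a number whose exponent is only $\lfloor d/2\rfloor$.

Our second contribution is a matching lower bound. For any fixed positive weights, we construct programs whose weighted average inherits the violations of $\min\{n,\lfloor d/2\rfloor\}$ agents, each with $d-1$ support constraints of its own. For $d\to\infty$, $\epsilon\to0$, $\ln n=o(d)$ and fixed confidence, the worst-case sample size is therefore

$$(1+o(1))\,\frac{d\,\min\{n,d/2\}}{\epsilon}.$$

Related work treats different guarantees. The certificates in [6] for the whole feasible set depend on the observed number of constraints that shape it. The theory in [7] gives each criterion its own dataset. The sharp bounds in [8] are expressed through the size of a subsample that determines the decision, and in our setting that size can be $nd$.

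Section II fixes the model and recalls the earlier bounds. Section III states the new results, and Section IV applies them to consensus. Section V evaluates the finite-sample bound, and Section VI concludes. The main proofs are in the Appendix.

## II. Preliminaries

We first describe the programs and then the consensus protocol.

### A. Random Convex Programs

Let $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ consist of independent draws from a distribution $\mathbb P$ on $\Delta$. Let $\Omega\subset\mathbb R^d$ be compact and convex. Let $f(x,\delta)$ be measurable, and convex and lower semicontinuous in $x$. For $i=1,\dots,n$ and cost vectors $c_i\neq0$, consider

$$\mathrm P_i[\omega]:\quad \min_{x\in\Omega}\ c_i^\top x\quad\text{s.t.}\quad f(x,\delta^{(j)})\le0,\quad j=1,\dots,N. \tag{1}$$

Ties are broken lexicographically. The solution is denoted by $x_i^*=x_i^*(\omega)$ and is assumed measurable.

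Definition 1 (Instance): A *support constraint* is a sampled constraint whose removal strictly improves the optimal value. A program is *nondegenerate* if its support constraints alone give the same optimal value. The data $(\Omega,f,\mathbb P,c_1,\dots,c_n)$ form an *instance* if, at every sample size, all programs (1) are feasible and nondegenerate with probability one. ◇

Definition 2 (Violation Probabilities): Put $U(x)=\{\delta:f(x,\delta)>0\}$ and $V(x)=\mathbb P(U(x))$. For weights $\lambda_i\ge0$ with sum one, define

$$V_\lambda^*(\omega)=V\Big(\sum_{i=1}^n\lambda_ix_i^*\Big),\qquad \bar V(\omega)=\sup_\lambda V_\lambda^*(\omega).\qquad ◇$$

By lower semicontinuity, rational weights suffice in this supremum and in the events used below, so all of them are measurable. Write

$$\Phi(p;q,N)=\sum_{j=0}^{q}\binom Njp^j(1-p)^{N-j},\qquad h=\lfloor d/2\rfloor .$$

Theorem 1 ([4, Theorem 2 and Eq. (24)]): For every instance and $\epsilon\in(0,1)$,

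$$\mathbb P^N\{\bar V>\epsilon\}\le\mathbb P^N\Big\{\mathbb P\Big(\bigcup_{i=1}^nU(x_i^*)\Big)>\epsilon\Big\}\le\Phi(\epsilon;nd-1,N).\quad ◇\tag{2}$$

For general convex constraints, the bounds on $\mathbb P^N\{\bar V>\epsilon\}$ in [5, Theorem 2 and Corollary 1] are

$$n\,\Phi\Big(\frac{\epsilon}{\min\{n,d+1\}};d-1,N\Big)\quad\text{and, for }n>d,\quad\binom n{d+1}\Phi(\epsilon;d(d+1)-1,N). \tag{3}$$

Since $\Phi(p;q,N)\ge1/2$ when $Np\le q$, all bounds in (2) and (3) are at least $1/2$ when $N\epsilon\le(d-1)\min\{n,d+1\}$.

We use the Chernoff bounds for a binomial variable $B$ with mean $\mu$:

$$\Pr\{B\le z\}\le e^{-(\mu-z)^2/(2\mu)}\quad(z\le\mu),\qquad \Pr\{B\ge z\}\le e^{-(z-\mu)^2/(2z)}\quad(z\ge\mu). \tag{4}$$

### B. Distributed Multi-Agent Consensus

Agent $i$ starts from $x_i(0)=x_i^*$ and updates its decision by

$$x_i(t+1)=\sum_{j=1}^na_{ij}(t)\,x_j(t). \tag{5}$$

Each matrix $A(t)=(a_{ij}(t))$ is *stochastic*: its entries are nonnegative and its rows sum to one.

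## III. Convex Combinations of RCP Solutions in High Dimension

Our main result gives a guarantee with about $d^2/(2\epsilon)$ samples.

Theorem 2: Let $\eta\in(0,1]$, $\gamma=e^{-30/\eta}$ and $\epsilon\in(0,1)$. If

$$\ln(2n)\le\gamma d\qquad\text{and}\qquad N\ge(1+\eta)\frac{d^2}{2\epsilon},$$

then every instance satisfies $\mathbb P^N\{\bar V>\epsilon\}\le e^{-\gamma d^2}$. ◇

The constant $\gamma$ is conservative. Theorem 2 follows from the next bound, which is valid for all $n$ and $d$ and is the one to use numerically.

Theorem 3 (Finite-Sample Bound): Let $s,r,m$ be positive integers, and let $0<(s+1)a\le\epsilon<1$. Put $\epsilon'=\epsilon-sa$ and $M=n\binom{d+r}{d}$. Suppose that

$$n\,[\,1-\Phi(a/\epsilon';r,m)\,]\le\tfrac12 . \tag{6}$$

Then every instance satisfies

$$\mathbb P^N\{\bar V>\epsilon\}\le n^s\,\Phi(sa;sd-1,N)+\frac{4M^h\binom{dr}{m}}{(\epsilon')^m\binom{N+m}{m}}.\quad ◇\tag{7}$$

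The following lower bound needs no adversarial choice of the weights.

Theorem 4 (Lower Bound for Fixed Weights): Let $d\ge4$ and $\epsilon\in(0,1)$. Fix a weight vector $\lambda$ with at least $k\ge1$ positive entries. Suppose that either

- (A) $2k\le d$ and $\zeta=k(d-1)$, or
- (B) $3k\le d$ and $\zeta=kd$.

Then, for every $N$,

$$\sup_{\text{instances}}\mathbb P^N\{V_\lambda^*>\epsilon\}\ \ge\ \Phi\big(\epsilon;\lceil(1-\epsilon)\zeta\rceil-1,N\big).\quad ◇\tag{8}$$

If all weights are positive, $n\le d/3$ and $\epsilon<1/(nd)$, then case (B) with $k=n$ matches (2). The supremum then equals $\Phi(\epsilon;nd-1,N)$.

A restriction on $\ln n$ that is linear in $d$, as in Theorem 2, is also unavoidable.

Proposition 1: Fix $\eta>0$. Let $d$ be sufficiently large and let $\ln n\ge4\eta^2d$. For every sufficiently small $\epsilon$, there is an instance with $\mathbb P^N\{\bar V>\epsilon\}>1/2$ at $N=\lfloor(1+\eta)d^2/(2\epsilon)\rfloor$. ◇

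These four statements are proved in the Appendix. To combine them, let $\bar N$ be the least integer such that $\mathbb P^N\{\bar V>\epsilon\}\le\beta$ for all $N\ge\bar N$ and all instances with the given $n$ and $d$. Define $N_\lambda$ in the same way with $V_\lambda^*$.

Corollary 1 (First-Order Sample Size): Put $\zeta^*=d\min\{n,d/2\}$. Let $d\to\infty$, where $n$, the levels $\epsilon,\beta\in(0,1/2]$ and a strictly positive weight vector $\lambda$ may depend on $d$. If $\ln n=o(d)$ and $\ln(1/\beta)=o(\zeta^*)$, then

$$1-\epsilon-o(1)\ \le\ \frac{\epsilon N_\lambda}{\zeta^*}\ \le\ \frac{\epsilon\bar N}{\zeta^*}\ \le\ 1+o(1). \tag{9}$$

In particular, both ratios tend to one if $\epsilon\to0$. ◇

Proof: Fix $\eta\in(0,1)$ and let $N\epsilon\ge(1+\eta)\zeta^*$. If $n\le d/2$, then (2) and (4) bound the failure probability by $e^{-\eta^2\zeta^*/4}$. If $n>d/2$, then Theorem 2 bounds it by $e^{-2\gamma\zeta^*}$ for large $d$. Both bounds are eventually below $\beta$.

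For the lower bound, use case (A) with $k=\min\{n,h\}$, so that $\zeta=(1-o(1))\zeta^*$. At $N=\lfloor(1-\eta)(1-\epsilon)\zeta/\epsilon\rfloor$, the right side of (8) tends to one by (4). Hence $N_\lambda>N$ for large $d$. Finally, let $\eta\to0$. ∎

## IV. Sample Size for Multi-Agent Consensus

The worst-case sample size of a consensus iterate is governed by the number of agents that have influenced it.

Theorem 5 (Consensus Feasibility): Consider the protocol (5).

(i) The bounds of Theorems 2 and 3 hold, under their respective hypotheses, with $\sup_{i,t}V(x_i(t))$ in place of $\bar V$. The matrices $A(t)$ may depend measurably on $\omega$.

(ii) Suppose that the matrices do not depend on $\omega$ and that row $i$ of $A(t-1)\cdots A(0)$ has exactly $k$ positive entries. Under the hypotheses of Corollary 1 with $k$ in place of $n$, the worst-case sample size for $x_i(t)$ obeys the bounds on $N_\lambda$ in (9), with $\zeta^*=d\min\{k,d/2\}$. ◇

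Proof: Products of stochastic matrices are stochastic. Every iterate therefore lies in the convex hull of the $x_j^*$, which gives (i). For (ii), discard the agents of weight zero and apply Corollary 1 to the remaining entries of the row. ∎

For example, on an undirected cycle with weights $1/3$ we have $k=\min\{2t+1,n\}$. In the regime of Corollary 1 with $\epsilon\to0$, the worst-case sample size after $t$ rounds is $(1+o(1))\,d\min\{2t+1,n,d/2\}/\epsilon$. To first order it stops growing after at most about $d/4$ rounds.

## V. Numerical Example

We evaluate Theorem 3 for $n=d$, $s=1$, $\epsilon=0.1$ and $\beta=10^{-3}$. By the inequality of arithmetic and geometric means, the second term of (7) is at most $4M^hR^m$, where $R=(dr-(m-1)/2)/(N\epsilon')$. We also use $\ln\binom{d+r}{d}\le r\ln(1+d/r)+d\ln(1+r/d)$. The last three columns below are rounded upward.

| $n=d$ | $N\epsilon$ | $Na$ | $r$ | $m$ | $ma/\epsilon'$ | $\ln M$ | $R$ |
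|---|---|---|---|---|---|---|---|
| $10^4$ | $0.85\,d^2$ | $1.06\,d$ | $400$ | $2.49\cdot10^6$ | $310.6$ | $1705$ | $0.0325$ |
| $10^6$ | $0.67\,d^2$ | $1.007\,d$ | $3000$ | $1.79\cdot10^9$ | $2691$ | $20446$ | $0.00315$ |

In both rows, (4) verifies condition (6) and bounds the first term of (7) by $5\cdot10^{-4}$. The second term is below $e^{-6000}$. Theorem 3 thus certifies confidence $0.999$ at sample sizes where the bounds (2) and (3) are at least $1/2$.

The certified constant approaches $1/2$ slowly, and we claim no numerical gain in small dimension.

## VI. Conclusions

For large $d$, small $\epsilon$, fixed confidence and $\ln n=o(d)$, the worst-case sample size for convex combinations of $n$ RCP solutions is $d\min\{n,d/2\}/\epsilon$ to first order. In this regime, certifying the whole convex hull costs asymptotically no more than certifying the plain average. We have not determined the lower-order terms, or the leading constant when $\ln n$ is proportional to $d$.

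## References

[1] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Programming*, vol. 102, pp. 25–46, 2005.

[2] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optimization*, vol. 19, pp. 1211–1230, 2008.

[3] G. C. Calafiore, "Random convex programs," *SIAM J. Optimization*, vol. 20, pp. 3427–3464, 2010.

[4] G. C. Calafiore and D. Lyons, "Random convex programs for distributed multi-agent consensus," in *Proc. European Control Conference*, 2013, pp. 250–255.

[5] S. Grammatico, X. Zhang, K. Margellos, P. Goulart, and J. Lygeros, "A scenario approach for non-convex control design," *IEEE Trans. Aut. Control*, vol. 61, pp. 334–345, 2016. Numbering as in arXiv:1401.2200.

[6] G. Pantazis, F. Fele, and K. Margellos, "On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty," arXiv:2009.02706, 2020.

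[7] S. Garatti, A. Falsone, L. Manieri, A. Carè, M. C. Campi, and M. Prandini, "Scenario theory for multi-criteria data-driven decision making," arXiv:2604.00553, 2026.

[8] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[9] P. Frankl, "An extremal problem for two families of sets," *European J. Combinatorics*, vol. 3, pp. 125–127, 1982.

[10] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, pp. 179–184, 1970.

[11] K. L. Clarkson, "A bound on local minima of arrangements that implies the upper bound theorem," *Discrete Comput. Geom.*, vol. 10, pp. 427–433, 1993.

[12] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, pp. 569–590, 2001.

[13] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

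[14] N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemporary Mathematics*, vol. 223, pp. 57–90, 1999.

## Appendix

### A. Proof of Theorem 3

Besides Helly's theorem and Theorem 1, we use two published results.

- *Skew set-pair inequality* [9]. Let $(B_u,W_u)$, $u=1,\dots,K$, be pairs of sets with $|B_u|\le d$ and $|W_u|\le r$. If $B_u\cap W_u=\emptyset$ for all $u$ and $B_u\cap W_v\ne\emptyset$ for $u<v$, then $K\le\binom{d+r}{d}$.
- *Upper bound theorem* [10]. A $d$-polytope with $v$ vertices has at most $\binom{v-\lceil d/2\rceil}{h}+\binom{v-h-1}{\lceil d/2\rceil-1}\le2v^h$ facets.

Counts like the one in step a) appear in [11], [12]. Combining polytope complexity with random sampling goes back to [13], and the extra sample in step e) is the usual symmetrization device of learning theory.

In steps a) to c), fix a finite indexed family $S$ of constraints with a common feasible point in $\Omega$. For $T\subset S$, let $x_i^T$ be the solution of agent $i$ under the constraints $S\setminus T$. Let $W(x)\subset S$ be the set of constraints that $x$ violates.

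*a) Few solutions violate few constraints.* Define

$$X=\{x_i^T:\ 1\le i\le n,\ T\subset S,\ |W(x_i^T)|\le r\}.$$

We show that $|X|\le M$. Fix $i$, and let $\prec$ be the lexicographic order on the vectors $(c_i^\top x,x)$. For $p=x_i^T$, the set $\{x\in\Omega:x\prec p\}$ is convex, and none of its points satisfies all constraints in $S\setminus T$.

By Helly's theorem, among this set and these constraint sets there are at most $d+1$ with empty intersection. The former set is one of them, because all the others contain $p$. Hence there is a set $B_p\subset S$ with $|B_p|\le d$ and $B_p\cap W(p)=\emptyset$, such that every $x\in\Omega$ with $x\prec p$ violates a constraint in $B_p$.

List the distinct points that agent $i$ contributes to $X$ in decreasing order. The pairs $(B_p,W(p))$ satisfy the hypotheses of the skew set-pair inequality, so there are at most $\binom{d+r}{d}$ such points. Summing over $i$ gives $|X|\le M$.

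*b) Few simplices cover their convex hull.* The point $o=x_1^\emptyset$ belongs to $X$ and violates no constraint in $S$. We show that there is a family $\mathcal F$ of at most $2M^h$ subsets of $X$, each of size at most $d$, such that

$$\operatorname{conv}X=\bigcup_{F\in\mathcal F}\operatorname{conv}(F\cup\{o\}). \tag{10}$$

Repeat points if necessary to obtain $M\ge d+1$ labeled points, and perturb them into general position. Their hull is a simplicial $d$-polytope with at most $2M^h$ facets. Every point of it lies on a segment from the perturbed point $o$ to a facet, so (10) holds for the perturbed points.

Now let the perturbation tend to zero along a sequence on which the family of facet label sets is constant. Each point of $\operatorname{conv}X$ is a limit of points in the perturbed hulls. Along a subsequence these points use the same facet. Passing to the limit proves (10).

*c) Few sets of constraints are critical.* Call $T\subset S$ *critical* if

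- $|T|=m$,
- $|W(x_i^T)|\le r$ for all $i$, and
- some $x\in\operatorname{conv}\{x_1^T,\dots,x_n^T\}$ violates every constraint in $T$.

Such an $x$ lies in $\operatorname{conv}X$, and hence in $\operatorname{conv}(F\cup\{o\})$ for some $F\in\mathcal F$. By convexity, $T\subset\bigcup_{p\in F}W(p)$. This union has at most $dr$ elements. There are therefore at most $2M^h\binom{dr}{m}$ critical sets.

Let $S$ now consist of $N+m$ independent samples, which are jointly feasible almost surely. Let $\mathcal E$ be the event that the last $m$ samples form a critical set. By exchangeability,

$$\mathbb P^{N+m}(\mathcal E)\le 2M^h\binom{dr}{m}\Big/\binom{N+m}{m}. \tag{11}$$

*d) Removing the agents with large violation.* Write $U_i=U(x_i^*(\omega))$. Let $\mathcal G$ be the event that every union of at most $s$ of the sets $U_i$ has probability at most $sa$. Apply (2) to each $s$-tuple of agents, with repetitions allowed. This gives

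$$\mathbb P^N(\mathcal G^c)\le n^s\,\Phi(sa;sd-1,N). \tag{12}$$

Fix $\omega\in\mathcal G$ and start from $Q=\emptyset$. While some $i$ has $\mathbb P(U_i\setminus Q)>a$, replace $Q$ by $Q\cup U_i$. This happens fewer than $s$ times, since $s$ steps would give $\mathbb P(Q)>sa$. At termination,

$$\mathbb P(Q)\le sa,\qquad \mathbb P(U_i\setminus Q)\le a\quad\text{for all }i.$$

*e) A large violation produces critical sets.* Suppose in addition that $\bar V(\omega)>\epsilon$. Choose a convex combination $x$ of the solutions with $V(x)>\epsilon$. Then $\mathbb P(U(x)\setminus Q)>\epsilon'$, so the last $m$ samples all fall in $U(x)\setminus Q$ with probability at least $(\epsilon')^m$.

Conditionally on this, they are independent, and each lies in a given $U_i$ with probability at most $a/\epsilon'$. By (6), with conditional probability at least $1/2$ no $U_i$ contains more than $r$ of them. Since the $x_i^*$ satisfy the first $N$ constraints, $\mathcal E$ then occurs. Integrating over $\omega$ gives

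$$\mathbb P^{N+m}(\mathcal E)\ge\tfrac12(\epsilon')^m\,\mathbb P^N(\mathcal G\cap\{\bar V>\epsilon\}).$$

Together with (11) and (12), this proves (7). ∎

### B. Proof of Theorem 2

Put $\theta=\eta/10\le0.1$, so that $\gamma=e^{-3/\theta}$. Since $e^{-1/\theta}\le\theta^2/2$, we have $\gamma\le\theta^6/8$. The hypothesis gives $\gamma d\ge\ln2$, and hence $d\ge5\theta^{-6}$. Decreasing $\epsilon$ only enlarges the event $\{\bar V>\epsilon\}$, so we may assume that $N\epsilon=(1+10\theta)d^2/2$.

We apply Theorem 3 with

$$a=\frac{(1+\theta)d}{N},\qquad s=\Big\lceil\frac{\theta d}2\Big\rceil,\qquad r=\Big\lceil\frac{\gamma d}{2\theta^2}\Big\rceil,\qquad m=\Big\lceil\frac{(1+2\theta)dr}2\Big\rceil .$$

The lower bounds on $d$ and $\gamma d$ give $Nsa\le\theta d^2$, $r\le\gamma d/\theta^2$ and $m\le(1+3\theta)dr/2$. In particular, $N\epsilon'\ge(1+8\theta)d^2/2\ge Na$, so $(s+1)a\le\epsilon$.

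*a) Condition (6).* The mean of the binomial distribution in (6) satisfies

$$\frac{ma}{\epsilon'}\le\frac{(1+3\theta)(1+\theta)}{1+8\theta}\,r\le(1-2\theta)r .$$

By (4), $1-\Phi(a/\epsilon';r,m)\le e^{-2\theta^2r}\le e^{-\gamma d}\le1/(2n)$.

*b) The first term of (7).* We have $Nsa=(1+\theta)sd$. By (4), this term is at most

$$\exp(\gamma sd-\theta^2sd/3)\le\exp(-\theta^2sd/4)\le\exp(-\theta^3d^2/8)\le e^{-2\gamma d^2}.$$

*c) The second term of (7).* Put $\ell=\ln(d/(2r))$. Then $\ell\ge\ln(\theta^2/(2\gamma))\ge2/\theta$. Since $n\le e^{2\theta^2r}$ and $r\le d/10$,

$$M\le n\Big(\frac{e(d+r)}r\Big)^r\le\Big(\frac{4d}r\Big)^r=(8e^{\ell})^r .$$

Moreover,

$$\frac{\binom{dr}m}{(\epsilon')^m\binom{N+m}m}\le\Big(\frac{dr}{N\epsilon'}\Big)^m\le e^{-m\ell}.$$

The second term is therefore at most

$$4\exp\Big(-\frac{dr}2(2\theta\ell-\ln8)\Big)\le4e^{-0.9dr}\le4e^{-2\gamma d^2},$$

where the last step uses $r\ge50\gamma d$. The sum of the two terms is at most $5e^{-2\gamma d^2}\le e^{-\gamma d^2}$. ∎

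### C. Proofs of Theorem 4 and Proposition 1

We use $k$ orthogonal planes. Each program records its tightest constraints as a point on a parabola in one plane, which exposes the average to its violations. A small perturbation into the remaining directions makes room for its support constraints. Polygons in orthogonal planes are a classical source of polytopes with many facets. Placing many states on a planar convex curve recalls the maximal shadows of [14].

*a) The construction.* We define programs indexed by $\alpha=(i,\nu)\in\{1,\dots,k\}\times\{1,\dots,b\}$, each with $q$ types of constraints. Choose orthonormal vectors $e_1,e_1',\dots,e_k,e_k'$. Let $E_i=\operatorname{span}\{e_i,e_i'\}$, and let $\Pi_i$ be the orthogonal projection onto $E_i^\perp$. Choose offsets $g_\alpha$ orthogonal to all these planes, according to one of three cases:

- (A) $2k\le d$, $b=1$, $q=d-1$, and $g_\alpha=0$.
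- (B) $3k\le d$, $b=1$, $q=d$, and the $g_\alpha$ are orthonormal.
- (C) $2k+2\le d$, $b$ is arbitrary, $q=d-1$, and the $g_\alpha$ are distinct unit vectors.

Fix an integer $L\ge2$ and positive weights $\mu_1,\dots,\mu_k$ with sum one. Choose rationally independent numbers $w_0,\dots,w_{d-1}$ such that $w=(w_1,\dots,w_{d-1})$ has entries of both signs and $b|w_0|+L\|w\|_1\le1/2$. Put

$$u_\alpha(y)=w^\top y+\nu w_0,\qquad D=\{L\}\cup\bigcup_{\ell=0}^{L-1}[\ell,\ell+\kappa].$$

By rational independence, for small $\kappa\in(0,1)$ there is $\rho>0$ such that, for $y,y'\in D^{d-1}$,

$$|u_{(i,\nu)}(y)-u_{(i,\nu')}(y')|\ge\rho\quad\text{whenever}\quad(\nu,\lfloor y\rfloor)\ne(\nu',\lfloor y'\rfloor). \tag{13}$$

Set $\sigma=\rho^2/(2L)$ in case (B) and $\sigma=0$ otherwise. For $t=(y,t_d)\in D^d$, define

$$\bar p_\alpha(t)=g_\alpha+u_\alpha(y)\,e_i+\big(1-u_\alpha(y)^2+\sigma t_d\big)\,e_i' .$$

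Next choose linear isomorphisms $H_\alpha:E_i^\perp\to w^\perp\subset\mathbb R^{d-1}$ such that, componentwise,

$$H_\alpha\Pi_i(\bar p_{\alpha'}(t)-g_\alpha)<0\qquad(\alpha'\ne\alpha,\ t\in D^d). \tag{14}$$

If there is only one program, any isomorphism will do. Otherwise, let $\phi=\sum_{l\ne i}e_l'$ in case (A) and $\phi=-g_\alpha$ in the other cases. The vectors to which $H_\alpha$ is applied in (14) form a compact set, and each has positive inner product with $\phi$. Since $w$ has entries of both signs, $w^\perp$ contains a vector $z<0$. Map $\phi$ to $z$. On $E_i^\perp\cap\phi^\perp$, use a sufficiently small multiple of an isomorphism onto a complement of $z$ in $w^\perp$. This gives (14).

Let $\pi$ be the orthogonal projection onto $w^\perp$. For a small $\xi>0$, fixed in steps b) and c), put

$$p_\alpha(t)=\bar p_\alpha(t)+\xi H_\alpha^{-1}\pi y .$$

We call these points *generators*, and we let $\Omega$ be their convex hull. A sample is $\delta=(\alpha,j,\tau)$. Its *type* $(\alpha,j)$, with $1\le j\le q$, is uniform. Its *level* $\tau$ is independent of the type and uniform on $D\setminus\{L\}$. Define

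$$C_\delta=\operatorname{conv}\big(\{p_\alpha(t):t_j\le\tau\}\cup\{p_{\alpha'}(t):\alpha'\ne\alpha\}\big),\qquad f(x,\delta)=\operatorname{dist}(x,C_\delta).$$

All these sets are compact, and $f$ is convex and continuous in $x$.

*b) The solutions.* Consider the affine map $Y_\alpha$ and the convex function $Z_i$ given by

$$Y_\alpha(x)=(e_i^\top x-\nu w_0)\frac{w}{\|w\|_2^2}+\frac1\xi H_\alpha\Pi_i(x-g_\alpha),\qquad Z_i(x)=e_i'^\top x+(e_i^\top x)^2-1 .$$

We have $u_\alpha(Y_\alpha(x))=e_i^\top x$, so the pair $(Y_\alpha(x),Z_i(x))$ determines $x$. At $p_\alpha(t)$ this pair equals $(y,\sigma t_d)$.

For small $\xi$, both $Y_\alpha\le0$ and $Z_i\le0$ at all generators of the other programs. For $Y_\alpha$ this follows from (14), since the remaining terms stay bounded as $\xi\to0$. The value of $Z_i$ is $-1+O(\xi)$ for a program of another plane. For another program of the same plane, which occurs only in case (C), it is $0$.

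Program $\alpha$ maximizes the nonconstant affine function

$$e_i'^\top x+\mathbf 1^\top Y_\alpha(x)=1+Z_i(x)+G(Y_\alpha(x)),\qquad G(y)=\mathbf 1^\top y-u_\alpha(y)^2 .$$

Given a sample of any size, let $t_j^\alpha$ be the lowest observed level of type $(\alpha,j)$, or $L$ if there is none. Write $t^\alpha=(y^\alpha,t_d^\alpha)$. The point $p_\alpha(t^\alpha)$ is feasible. By convexity, every feasible $x$ satisfies $Y_\alpha(x)\le y^\alpha$ and $Z_i(x)\le\sigma t_d^\alpha$.

The function $G$ is concave, and its partial derivatives on $[0,L]^{d-1}$ are at least $1/2$. Hence $G(y)<G(y^\alpha)$ whenever $y\le y^\alpha$ and $y\ne y^\alpha$. It follows that $p_\alpha(t^\alpha)$ is the unique solution.

Almost surely all observed levels are distinct. The support constraints of program $\alpha$ are then the lowest samples of its observed types, and these alone reproduce $t^\alpha$. The programs are therefore feasible and nondegenerate.

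*c) The average inherits the violations.* Select one program $\alpha_l$ from each plane $l$, together with any states $t^l=(y^l,t_d^l)\in D^d$. We claim that for all small $\xi$, uniformly in these choices and in $i$ and $j\le q$,

$$\sum_{l=1}^k\mu_l\,p_{\alpha_l}(t^l)\notin C_{(\alpha_i,j,\tau)}\qquad\text{whenever }\lfloor\tau\rfloor<\lfloor t_j^i\rfloor . \tag{15}$$

First let $\xi=0$. Suppose that the average in (15) is a convex combination of the generators of this constraint, with total weight $\mu_l'$ on the programs of plane $l$. Put $v_l=u_{\alpha_l}(y^l)$ and $\psi_l=e_l'+2v_le_l$. For a program $\alpha$ of plane $l$,

$$\psi_l^\top\bar p_\alpha(t)=1+v_l^2-(u_\alpha(y)-v_l)^2+\sigma t_d . \tag{16}$$

For programs of the other planes this inner product is zero. In cases (A) and (C), (16) gives $\mu_l\le\mu_l'$ for all $l$, and hence $\mu'=\mu$. In case (B), the coordinates along the offsets give $\mu'=\mu$ directly.

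Projecting onto $E_i$ now shows that the projection of $\bar p_{\alpha_i}(t^i)$ is a convex combination of the projections of those generators of the constraint that belong to plane $i$. This is impossible:

- If $j<d$, then by (13) and (16) these generators have inner product at most $1+v_i^2-\rho^2/2$ with $\psi_i$. The point $\bar p_{\alpha_i}(t^i)$ has inner product at least $1+v_i^2$.
- If $j=d$, we are in case (B). Convexity of $Z_i$ gives $\sigma t_d^i\le\sigma\tau$, although $\sigma>0$ and $\tau<t_d^i$.

This proves (15) for $\xi=0$.

Now fix the selected programs, $i$, $j$ and $\ell=\lfloor\tau\rfloor$. There are finitely many such choices. At $\xi=0$, the averages with $t_j^i\ge\ell+1$ form a compact set. It is disjoint from the compact set $C_{(\alpha_i,j,\ell+\kappa)}$, which contains $C_{(\alpha_i,j,\tau)}$. The two compact sets are at positive distance, and the perturbation moves each of them by $O(\xi)$. This proves (15) for small $\xi$.

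Divide the sample space into $kbqL$ equally likely *cells* according to the type and $\lfloor\tau\rfloor$. By (15), every selection of one program per plane satisfies

$$V\Big(\sum_{i=1}^k\mu_i\,p_{\alpha_i}(t^{\alpha_i})\Big)\ \ge\ \frac1{kbqL}\sum_{i=1}^k\sum_{j=1}^q\lfloor t_j^{\alpha_i}\rfloor . \tag{17}$$

*d) Proof of Theorem 4.* Use case (A) or (B), so that $b=1$ and $\zeta=kq$. Split the $n$ agents into $k$ groups with positive total $\lambda$-weights $\mu_i$, and give group $i$ the program $(i,1)$. With $\Sigma=\sum_{\alpha}\sum_{j\le q}\lfloor t_j^\alpha\rfloor$, inequality (17) reads $V_\lambda^*\ge\Sigma/(\zeta L)$.

Inspect the cells type by type, in increasing order of level. Leave a type when an occupied cell is found or the type is exhausted. Afterwards, inspect all remaining cells. Each choice depends only on the counts already seen, and the cell counts are exchangeable. The inspected counts therefore have the same joint law as under a fixed order. In particular, the number of samples in the first $K$ inspected cells is binomial with parameters $N$ and $K/(\zeta L)$.

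Take $K=\lfloor\epsilon\zeta L\rfloor+\zeta$, with $L$ so large that $\epsilon+1/L<1$. Suppose that $\Sigma\le\epsilon\zeta L$. The pass through the types then takes at most $\Sigma+\zeta\le K$ inspections. Each unobserved type contributes $L$ to $\Sigma$, so at most $\epsilon\zeta$ types are unobserved. The first $K$ inspected cells thus contain at least $\lceil(1-\epsilon)\zeta\rceil$ samples. Consequently,

$$\mathbb P^N\{V_\lambda^*>\epsilon\}\ge\mathbb P^N\{\Sigma>\epsilon\zeta L\}\ge\Phi\big(\epsilon+1/L;\lceil(1-\epsilon)\zeta\rceil-1,N\big).$$

Letting $L\to\infty$ proves (8). ∎

*e) Proof of Proposition 1.* Use case (C) with $k=h-1$, $b=\lfloor n/k\rfloor$, $\mu_i=1/k$ and $L=N^2$. Assign the programs to the agents so that each program is used.

Keep $n$ and $d$ fixed, and let $N\to\infty$. The probability that a specified collection of $K$ cells is empty is $(1-K/(kbqL))^N$. The variables $N\lfloor t_j^\alpha\rfloor/(kbqL)$, $j\le q$, therefore converge jointly in law to independent standard exponentials. By (17), $N\bar V$ is bounded below by a variable that converges in law to

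$$\sum_{i=1}^k\max_{\nu\le b}\Gamma_{i\nu}, \tag{18}$$

where the $\Gamma_{i\nu}$ are independent sums of $d-1$ standard exponentials.

By Cramér's theorem, as $d\to\infty$,

$$\Pr\{\Gamma_{i\nu}>(1+2\eta)d\}=e^{-(2\eta-\ln(1+2\eta)+o(1))d}\ge e^{-(2\eta^2+o(1))d}.$$

We also have $b\ge e^{(4\eta^2-o(1))d}$. For large $d$, all $k$ maxima in (18) therefore exceed $(1+2\eta)d$ with probability at least $1-k\exp(-e^{\eta^2d})>3/4$. Moreover, $k(1+2\eta)d>(1+\eta)d^2/2$ for large $d$.

For such $d$ and all sufficiently large $N$, we obtain $N\bar V>(1+\eta)d^2/2$ with probability greater than $1/2$. Taking $N=\lfloor(1+\eta)d^2/(2\epsilon)\rfloor$ with $\epsilon$ sufficiently small completes the proof. ∎
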